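# The Number of Neurons Needed to Prescribe the Set of Local Maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite set $S\subset\mathbb R^d$ can be modeled by a value function whose local maxima are the points of $S$ and nothing else. We ask how many neurons this takes when the value function is a ReLU network with one hidden layer. For $m$ points on the real line, Wolf, Benaim and Galanti showed that the answer is $2m-1$ or $2m$. We determine the worst, typical and best case in higher dimensions: (i) every set of $m\ge2$ points needs at most $2m+d-2$ neurons, and some sets need exactly this many; (ii) for fixed $d\ge2$, a sample of $m$ points from any density almost surely needs $(1+o(1))m$ neurons; (iii) the cheapest sets need $2(d!\,m)^{1/d}+O(d)$ neurons. We also show that, for fixed $d$, the largest number of strict local maxima of a network with $n$ neurons is $(1+o(1))2^{-d}\binom nd$.

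## 1 Introduction

> In a rugged field of this character, selection will easily carry the species to the nearest peak... (Wright, 1932)

Many datasets record where an optimization process stopped. The genotypes that persist in a population lie near peaks of fitness. The stable shapes of a molecule are local minima of its energy, as are the patterns retrieved by an associative memory. A model of such a landscape should have a peak at every observed point. It should also have no other peaks, since each extra peak predicts a stable form that was never observed.

Wolf et al. (2019) proposed to learn from unlabeled points by treating them as local maxima of a value function $v$. Their argument for the economy of this model is a count of neurons on the real line. Any $m$ numbers are the local maxima of a shallow ReLU network with $2m$ neurons, at least $2m-1$ neurons are necessary, and a classifier for the same set needs $3m$.

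The question studied here is what becomes of this count in $\mathbb R^d$. Two difficulties appear. First, a strict local maximum lies on the hyperplanes of at least $d$ neurons, so treating the points separately costs at least $dm$ neurons. Second, hyperplanes placed for different points cross each other, and every crossing may create an unwanted maximum. For example, adding one-dimensional solutions along the $d$ axes produces up to $m^d$ maxima.

We show that the dimension nevertheless has only an additive cost: the worst case is exactly $2m+d-2$. For typical data, extra dimensions help. Already in the plane, a random sample needs only one neuron per point asymptotically, half of what it needs on the line.

## 2 Related Work

To our knowledge, Theorem 1 of Wolf et al. (2019) is the only earlier bound on the width needed to prescribe the local maxima of a shallow ReLU network. Three other lines of work are close to the problem.

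The first prescribes the extrema of polynomials. Sontag (2013) constructs a polynomial with local minima on a given finite set and no other critical points. Nie & Zhong (2021) study low-degree losses whose global minimizers form a given set, and whether these losses have spurious minimizers.

The second is memorization. Baum (1988) covers points in general position by thin slabs, $d$ points at a time, and Bubeck et al. (2020) adapt this to fit real labels with $4\lceil m/d\rceil$ ReLU neurons. Our use of slabs comes from this idea. Memorization constrains a network at $m$ points, whereas excluding other maxima constrains it everywhere.

The third counts geometric features of networks, such as linear regions (Zaslavsky, 1975; Montúfar et al., 2014), and studies critical cells (Grigsby et al., 2022) and Betti numbers (Ergen & Grillo, 2024). For strict local maxima of $n$ neurons, counting vertices gives the upper bound $\binom nd$, and the usual sum of sawtooth functions gives about $(n/2d)^d$. We improve these by factors of $2^d$ and $d^d/d!$ respectively, after which they agree asymptotically.

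## 3 Method

Let $\phi(t)=\max(0,t)$. A *network of width $n$* is a function
$$v(x)=\sum_{j=1}^n a_j\phi(\ell_j(x)),$$
where the $\ell_j:\mathbb R^d\to\mathbb R$ are affine. As in Wolf et al. (2019), there is no skip connection. An affine term costs two neurons, since $\ell=\phi(\ell)-\phi(-\ell)$. We also use $|\ell|=2\phi(\ell)-\ell$.

Neurons that contribute a constant do not affect local maxima and are ignored. Any other neuron is *concave* if $a_j<0$ and *convex* if $a_j>0$. Its *hyperplane* is $\{\ell_j=0\}$.

A point $x$ is a *local maximum* if $v(x')\le v(x)$ for all nearby $x'$. It is *strict* if equality holds only for $x'=x$. We say that $v$ *realizes* $S$ if the set of all its local maxima is $S$ and all of them are strict. Let $N(S)$ be the least width of a network that realizes $S$.

### 3.1 Priorities

We describe networks by lists $U=(u_1,\dots,u_k)$ of smaller networks, and compare the values of $U$ lexicographically. Lem. 2 shows that $\sum_i\tau^iu_i$ has the same local maxima as $U$ for small $\tau>0$. This is a local version of the familiar weighting of objectives in lexicographic linear programming. It lets an early entry act as a constraint on all later ones.

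### 3.2 Wrapping Procedure

To reach two neurons per point, consecutive points must share all but one of their $d$ hyperplanes. We arrange this by a variant of gift wrapping (Chand & Kapur, 1970) that deletes a point at every step and allows degenerate sets.

Let $f_1,\dots,f_d$ be affine functions with linearly independent gradients. The *level* of a point $x$ is the largest $k$ with $f_k(x)\ne0$, or $0$ if there is none. The list $(f_1,\dots,f_d)$ is a *frame* for a finite set $R$ if every $f_k$ is nonnegative on $R$ and the levels that occur in $R$ are exactly $0,1,\dots,r$ for some $r$. The unique point of level $0$ is the *apex*.

**Algorithm 1: Wrapping $S$**

*Input:* a set $S$ of $m\ge2$ points and a frame $(f_1,\dots,f_d)$ for $S$.

1. Set $R\leftarrow S$.
2. For $i=1,\dots,m-1$:
   - Record the current frame as the $i$-th frame and its apex as $x^i$. Let $r$ be the largest level in $R$.
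   - For $k=1,\dots,r$, let $t_k$ be the maximum of $\big(1-\sum_{j<k}t_jf_j(x)\big)/f_k(x)$ over the points $x\in R$ of level $k$.
   - Set $g_i\leftarrow\sum_{k\le r}t_kf_k-1$.
   - Delete $x^i$ from $R$, and replace the frame by $(f_2,\dots,f_r,g_i,f_{r+1},\dots,f_d)$.
3. Record the remaining frame as the $m$-th frame and its apex as $x^m$.

Apart from the first and last points, each point costs one convex neuron that rewards approaching it and one concave neuron that penalizes $g_i<0$.

### 3.3 Thin Slabs

To go below two neurons per point, convex neurons must be shared too. If the hyperplanes of a network stay inside a slab that is free of other data, its maxima can be added to an existing network with an overhead of ten neurons (Lem. 4). We construct an open set of $K$-point configurations that need only about $K$ neurons (Lem. 6). We then partition almost all of a random sample into very flat affine copies of these configurations (Lem. 7).

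## 4 Results

The proofs are given in Appendices A and B. Every lower bound on the width holds even if additional local maxima are allowed.

**Theorem 1.** *Let $d\ge1$, and let $S\subset\mathbb R^d$ have $m\ge2$ points. Then:*

1. *$N(S)\le 2m+d-2$.*
2. *If $S$ lies on a line, then $N(S)=2m+d-2$.*

For $d=1$, this settles the remaining gap in Wolf et al. (2019): the answer is $2m-1$ for every set with $m\ge2$.

A set is in *general position* if no hyperplane contains $d+1$ of its points.

**Theorem 2.** *Let $d\ge2$.*

1. *Every set $S$ of $m>d$ points in general position satisfies*
$$m\le N(S)\le\lceil m/d\rceil\big(d+\lceil\log_2d\rceil+14\big)+2d.$$
2. *If $S$ consists of $m>d$ points on the curve $(t,t^2,\dots,t^d)$, then $N(S)\ge m+(m-1)/d$.*
3. *If $X_1,X_2,\dots$ are independent samples from a distribution with a density on $\mathbb R^d$, then $N(\{X_1,\dots,X_m\})/m\to1$ almost surely.*

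By part 1, every set in general position needs $(1+o(1))m$ neurons when $d\to\infty$ and $d=o(m)$. By part 2, general position alone does not give this in a fixed dimension. Part 3 shows that randomness does.

Let $M(n,d)$ be the largest number of strict local maxima of a network of width $n$ on $\mathbb R^d$.

**Theorem 3.** *Let $n,d,m\ge1$.*

1. *We have*
$$\binom{\lfloor n/2\rfloor}{d}\le M(n,d)\le\min\left\{\binom{\lfloor (n+d)/2\rfloor}{d},\;2^{\lfloor n/2\rfloor}\right\}.$$
2. *If $p$ is the least positive integer with $\binom pd\ge m$, then*
$$2p-d\le\min_{|S|=m}N(S)\le2p+2.$$

Thus $M(n,d)=(1+o(1))2^{-d}\binom nd$ for fixed $d$, and $\max_dM(n,d)=2^{n/2-O(\log n)}$. Since $(p-d)^d<d!\,m\le p^d$, the minimum in part 2 is $2(d!\,m)^{1/d}+O(d)$.

Finally, we revisit the comparison with classifiers. Wolf et al. (2019) require a classifier to output the exact membership label with probability $1-\epsilon$, under a mixture of a distribution on $S$ and a continuous distribution. For $S$ in general position, Baum's construction meets this requirement. Partition $S$ by $\lceil m/d\rceil$ hyperplanes $\{z_j=0\}$, and take $-1+2\sum_j\phi(1-|z_j|)$ with the $z_j$ sufficiently steep. Each summand is a combination of three neurons, so the width is $3\lceil m/d\rceil+1$.

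Since $N(S)\ge m$, the one-dimensional advantage of local maxima is reversed on these sets for $d\ge4$ and large $m$. The classifier does, however, accept whole hyperplanes, while the value function identifies $S$ exactly.

## 5 Discussion

The two neurons per point on the line have different roles: a concave neuron forms the peak, and a convex neuron separates it from the next peak. In general position, the first cost cannot be avoided, because each peak needs $d$ hyperplanes and each hyperplane serves at most $d$ peaks. The second cost depends on the set, and is negligible for random samples in dimension at least two.

These results concern representation only. Our networks use weights of very different sizes, and we make no claim that gradient training finds them. We leave open the width needed under a bound on the weights, the logarithmic gap between parts 1 and 2 of Thm. 2, and the possible savings when $v$ is maximized subject to a second, learned constraint network.

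## A Analysis

### A.1 Two Basic Lemmas

The first lemma is the source of all the lower bounds on the width.

**Lemma 1.** *Let $x$ be a strict local maximum of a network $v$.*

1. *There are $d$ concave neurons whose hyperplanes intersect exactly in $x$.*
2. *If $x'\ne x$ is another strict local maximum, then some convex neuron satisfies $\ell_j(x)\ell_j(x')<0$.*

*Proof.* If (1) fails, some line through $x$ lies in all the concave hyperplanes through $x$. On this line $v$ is convex near $x$, so $x$ is not a strict local maximum.

If (2) fails, $v$ is concave on the segment $[x,x']$. One endpoint then minimizes $v$ on the segment and is not a strict local maximum. ∎

**Lemma 2.** *Let $U=(u_1,\dots,u_k)$ be a list of networks, with values ordered lexicographically. For all sufficiently small $\tau>0$, the network $\sum_i\tau^iu_i$ has the same local maxima, and the same strict local maxima, as $U$.*

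*Proof.* The hyperplanes through a point $x$ divide the directions at $x$ into closed polyhedral cones. On each cone, $U(x+w)-U(x)=Lw$ for small $w$, where $L$ is linear. The cones and maps depend only on the signs of the neurons at $x$, so only finitely many occur as $x$ varies. Fix a finite set of nonzero generators for each cone.

Lexicographically negative vectors are closed under positive combinations, and so are nonpositive ones. Hence $x$ is a local maximum of $U$ exactly when $Lw\preceq0$ for every generator $w$ of every cone at $x$. It is strict exactly when all these inequalities are strict.

The same criterion applies to $\sum_i\tau^iu_i$, with $\sum_i\tau^i(Lw)_i$ in place of $Lw$. For small $\tau$, each of these finitely many numbers has the lexicographic sign of $Lw$. ∎

From now on we identify a list with the resulting network. A neuron $\phi(\ell)$ that occurs in several entries is counted once.

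### A.2 Two Neurons per Point Always Suffice

**Lemma 3.** *Every nonempty finite set has a frame, and every step of Alg. 1 produces a frame for the remaining points.*

*Proof.* Let $r=\dim\operatorname{conv}R$. Choose faces $G_0\subset\dots\subset G_r=\operatorname{conv}R$ with $\dim G_k=k$. For $1\le k\le r$, let $f_k$ be nonnegative on $G_r$ and vanish there exactly on $G_{k-1}$. Let $f_{r+1},\dots,f_d$ be independent equations of the affine hull of $R$.

The vertex $G_0$ has level $0$, and a vertex $p^k\in G_k\setminus G_{k-1}$ has level $k$. The matrix $(f_j(p^k))_{j,k\le r}$ is triangular with positive diagonal. Therefore $f_1,\dots,f_r$ are coordinates on the affine hull, and all $d$ gradients are independent. This gives a frame.

Now consider step $i$. Since $|R|\ge2$, we have $r\ge1$. By the choice of $t_k$, the function $g_i$ is nonnegative on the points of level $k\ge1$ and vanishes at one of them, say $p^k$. Since $t_1>0$, exchanging $f_1$ for $g_i$ preserves independence. In the new list, $p^k$ has level $k-1$, and no remaining point has level above $r$. The new levels are thus $0,\dots,r-1$ or $0,\dots,r$. ∎

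*Proof of Thm. 1.* We start with the upper bound. Run Alg. 1, and let $(f_1,\dots,f_d)$ be the first frame. For small $\epsilon>0$, put
$$y_1=g_1+1-\epsilon\sum_{k\ge2}f_k,\qquad y_k=\epsilon f_k\quad(k\ge2).$$
These are affine coordinates with origin $x^1$, and they are nonnegative on $S$. Their sum is $s_1:=g_1+1$. Define
$$P_1=\{y_1,\dots,y_d\ge0\},\qquad P_{i+1}=P_i\cap\{g_i\ge0\}.$$
Then $P_i$ contains $x^i,\dots,x^m$.

For $i\ge2$, let $s_i$ be the sum of the functions in the $i$-th frame. These functions are among $f_2,\dots,f_d,g_1,\dots,g_{i-1}$. Hence $s_i\ge0$ on $P_i$, with equality only at $x^i$. For $1<i<m$, choose $0<\delta_i<\min_{j>i}s_i(x^j)$. Write $s_m=\beta_0+\sum_k\beta_ky_k$.

We use the list $U=(u_1,w_1,u_2,w_2,\dots,w_{m-1},u_m)$, where
$$
\begin{aligned}
u_1&=\phi(s_1-\tfrac12)-\sum_k\phi(y_k), & w_i&=-\phi(-g_i),\\
u_i&=\phi(\delta_i-s_i)\quad(1<i<m), & u_m&=-\sum_k\beta_k\phi(y_k).
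\end{aligned}
$$
The entry $u_m$ reuses neurons of $u_1$, and equals $\beta_0-s_m$ on $P_1$. The width is therefore at most $(d+1)+(m-1)+(m-2)=2m+d-2$. It remains to find the local maxima of $U$.

*Points with $s_1\le\frac12$.* Here $u_1=-\sum_k\phi(y_k)$ and $w_1=s_1-1$. If some $y_k(x)>0$, decreasing this coordinate increases $u_1$. If all $y_k(x)\le0$ and $x\ne x^1$, moving toward $x^1$ keeps $u_1=0$ and increases $w_1$. Every other point near $x^1$ has either $u_1<0$, or $u_1=0$ and $w_1<-1$. Thus $x^1$ is the only local maximum in this half-space, and it is strict.

*Points with $s_1>\frac12$.* This open half-space contains $x^2,\dots,x^m$. On it,
$$u_1=-\tfrac12-\sum_k\phi(-y_k),$$
which is concave and maximal exactly at the points of $P_1$. Call $u_1,w_1,\dots,w_{m-1}$ *walls* and $u_2,\dots,u_m$ *rewards*.

A point $x$ *passes* $u_1$ if $x\in P_1$, passes $w_i$ if $g_i(x)\ge0$, and passes $u_i$, for $1<i<m$, if $s_i(x)>\delta_i$. No point passes $u_m$. A wall is constant on the convex set of points that pass it, and a reward vanishes near every point that passes it. Consider the first entry that $x$ does not pass.

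- If it is a wall, move slightly toward $x^m$, which passes every wall. The earlier entries do not change, and this wall increases by concavity.
- If it is a reward $u_i$, then $x\in P_i$. If $x\ne x^i$, move slightly toward $x^i$. The earlier entries do not change and $s_i$ decreases, so $u_i$ increases.

Hence every local maximum is one of the $x^i$. Conversely, $x^i$ passes all entries before $u_i$, and the earlier rewards vanish near it. A nearby point outside $P_i$ lowers an earlier wall and raises none. Any other nearby point of $P_i$ leaves these walls unchanged and lowers $u_i$. So $x^i$ is a strict local maximum, which proves (1).

For (2), order the points along their line. By Lem. 1, $d$ concave hyperplanes pass through the first point. Through each of the other $m-1$ points passes a concave hyperplane that does not contain the line, and hence meets it nowhere else. Each of the $m-1$ consecutive pairs is strictly separated by a convex neuron, and no neuron separates two such pairs. These are $d+2(m-1)$ distinct neurons. ∎

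### A.3 Counting Local Maxima

*Proof of Thm. 3.* Suppose that a network has $n_-$ concave and $n_+$ convex neurons. By Lem. 1(1), it has at most $\binom{n_-}d\le2^{n_-}$ strict local maxima. By Lem. 1(2), each closed cell of the arrangement of convex hyperplanes contains at most one. The number of cells is at most
$$\sum_{i\le d}\binom{n_+}i\le\min\left\{\binom{n_++d}d,2^{n_+}\right\}.$$
Since $\min(n_-,n_++d)\le(n+d)/2$ and $\min(n_-,n_+)\le n/2$, the upper bound in (1) follows. It implies the lower bound in (2).

For the construction, let $p\ge d$. We make every vertex of a cyclic arrangement of $p$ hyperplanes (see Ziegler, 1993) a local maximum. Associate with $x\in\mathbb R^d$ the polynomial $\pi_x(t)=t^d+x_1t^{d-1}+\dots+x_d$, and put
$$\ell_j(x)=\pi_x(j),\qquad \mu_j(x)=\ell_j(x)+\ell_{j+1}(x)+\epsilon\,\pi_x(j+\tfrac12).$$
For small $\epsilon>0$ and a small vector $\xi$, define
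$$v=(-1)^d\ell_1+\ell_p+\sum_{j=1}^{p-1}|\mu_j|-2\sum_{j=1}^p|\ell_j|+\langle\xi,x\rangle .$$

For a $d$-element set $J\subseteq\{1,\dots,p\}$, let $x^J$ correspond to the polynomial $\prod_{j\in J}(t-j)$. Let $\sigma_j$ be its sign on $(j,j+1)$. Then $\sigma_0=(-1)^d$, $\sigma_p=1$, and $\sigma_j\mu_j(x^J)>0$. Near $x^J$ we therefore have
$$v=\sum_{j=1}^p\big[(\sigma_{j-1}+\sigma_j)\ell_j-2|\ell_j|\big]+\epsilon\sum_{j=1}^{p-1}\sigma_j\pi_x(j+\tfrac12)+\langle\xi,x\rangle.$$

For $j\notin J$, both $\sigma_{j-1}$ and $\sigma_j$ equal the sign of $\ell_j$, so the bracket vanishes. For $j\in J$, they are opposite, so the bracket is $-2|\ell_j|$. The gradients of $\ell_j$, $j\in J$, form a nonsingular Vandermonde matrix. The remaining terms are affine with arbitrarily small gradient. Hence all $\binom pd$ points $x^J$ are strict local maxima.

The function $v$ consists of $2p-1$ neurons and an affine term $A$. Replacing $A$ by $\phi(A+C)$, with $C$ large, changes $v$ only by a constant near the $x^J$. This gives width $2p$ and proves (1), whose lower bound is trivial when $\lfloor n/2\rfloor<d$.

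For (2), represent $v$ exactly, with $2p+1$ neurons. Choose $\xi$ outside finitely many proper affine subspaces, so that $v$ is nonconstant on every positive-dimensional face of the arrangement of the $\ell_j$ and $\mu_j$. A non-strict local maximum would be a limit of other local maxima, and would force $v$ to be constant on such a face. So all local maxima are strict, and their number is finite and at least $m$.

Choose a nonconstant affine $z$ that is negative at exactly $m$ of them. The list $(\phi(z),v)$ has no local maximum in $\{z\ge0\}$, and realizes these $m$ points with $2p+2$ neurons. ∎

### A.4 Adding and Removing Points

From here on, $d\ge2$. Let $Q$ be an open cube that contains all the point sets under discussion. Let $N_Q(S)$ be the least width of a network whose local maxima *in $Q$* are strict and form the set $S$. Note that $N_Q(\emptyset)\le1$.

**Lemma 4.**

1. *$N_Q(S)\le N(S)\le N_Q(S)+2d$.*
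2. *Let $H_1,\dots,H_k$ be hyperplanes. If the local maxima of a width-$n$ network $v$ in $Q\setminus\bigcup_iH_i$ are strict and form $S$, then $N_Q(S)\le n+3k$.*
3. *Let a width-$n$ network $u$ realize $T$. Suppose that a nonconstant affine function $z$ satisfies $|z|>1$ on $S$, and $|z|<1$ on $H\cap Q$ for every hyperplane $H$ of $u$. Then $N_Q(S\cup T)\le N_Q(S)+n+10$.*
4. *If $T$ lies in a hyperplane disjoint from $S$, then $N_Q(S\cup T)\le N_Q(S)+N(T)+10$.*

*Proof.* For (1), write $Q=\{z_1<0,\dots,z_{2d}<0\}$ using its facets. The function $\sum_i\phi(z_i)$ vanishes on $Q$ and has no local maximum outside $Q$. Placing it first in a list gives the second inequality. The first is immediate.

For (2), write $H_i=\{z_i=0\}$. Since $d\ge2$, there is an affine $\alpha_i$ that is positive on $Q$ and nonconstant on $H_i$. Scale $z_i$ so that $|z_i|>\alpha_i$ on $S$. On $Q$,
$$b_i:=\phi(z_i+\alpha_i)-2\phi(z_i)+\phi(z_i-\alpha_i)=\phi(\alpha_i-|z_i|).$$
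Wherever $|z_i|\le\alpha_i$, this function increases in a direction parallel to $H_i$. Near every other point of $Q$, it vanishes. Thus $(b_1,\dots,b_k,v)$ has the required local maxima.

For (3), Lem. 1 gives $T\subset\{|z|<1\}$. On each of the two convex sets $Q\cap\{\pm z\ge1\}$, the network $u$ agrees with an affine function $A_\pm$. Choose $C$ with $A_\pm+C>0$ on $Q$. For large $\rho$, put
$$\tilde u=u+\sum_\pm\Big[\phi\big(\rho(\pm z-1)-A_\pm-C\big)-\rho\,\phi(\pm z-1)\Big].$$
On $Q\cap\{|z|\le1\}$, we have $\tilde u=u$. On $Q\cap\{\pm z>1\}$,
$$\tilde u=\max\{A_\pm-\rho(\pm z-1),\,-C\}.$$
For large $\rho$, the first argument is nonconstant, and is below $-C$ at the points of $S$ on that side. Therefore a point of $Q\cap\{|z|>1\}$ either is not a local maximum of $\tilde u$ or has a neighborhood on which $\tilde u$ is constant. The points of $S$ are of the second kind.

If $v$ attains $N_Q(S)$, the local maxima of $(\tilde u,v)$ in $Q\setminus\{|z|=1\}$ are thus strict and form $S\cup T$. We have added $n+4$ neurons, and (2) adds six more.

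For (4), let $u$ attain $N(T)$. Choose affine coordinates $(y,z)$ such that the given hyperplane is $\{z=0\}$, the $z$-axis is parallel to no hyperplane of $u$, and $|z|>1$ on $S$. The hyperplanes of $u$ are graphs $z=\gamma(y)$. The network $u(y,z/\eta)$ still realizes $T$, and its hyperplanes are $z=\eta\gamma(y)$. For small $\eta>0$, part (3) applies. ∎

**Lemma 5.** *A nonempty set $T$ of at most $d$ affinely independent points satisfies $N(T)\le d+\lceil\log_2d\rceil+4$.*

*Proof.* Extend $T$ to the vertex set of a simplex with barycentric coordinates $\lambda_0,\dots,\lambda_d$, where the indices below $|T|$ belong to $T$. The function
$$u_0=-\sum_{j=0}^d\phi(-\lambda_j)-\phi\Big(\sum_{j\ge|T|}\lambda_j\Big)$$
is concave and is maximal exactly on $\operatorname{conv}T$. Let $q=\lceil\log_2d\rceil$. Choose affine functions $\beta_1,\dots,\beta_q$ that assign distinct vectors in $\{\pm1\}^q$ to the points of $T$, and consider $(u_0,|\beta_1|,\dots,|\beta_q|)$.

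There is no local maximum outside $\operatorname{conv}T$. Suppose that $x$ is in the relative interior of a face of positive dimension, and let $\beta_i$ be the first function that is nonconstant on this face. We can increase $|\beta_i|$ within the face without changing the earlier entries, so $x$ is not a local maximum.

On $\operatorname{conv}T$, all $|\beta_i|\le1$, with simultaneous equality only on $T$. Hence the points of $T$ are strict local maxima. After collecting the affine terms, the width is at most $(d+2)+q+2$. ∎

*Proof of Thm. 2, parts 1 and 2.* Every point lies on at least $d$ concave hyperplanes, and every hyperplane contains at most $d$ points. So there are at least $m$ concave neurons.

For the upper bound, partition $S$ into $\lceil m/d\rceil$ groups of size at most $d$. Each group is affinely independent and lies in a hyperplane that avoids the other groups. Realize the first by Lem. 5, add the others by Lem. 4(4) and Lem. 5, and apply Lem. 4(1).

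On the curve $(t,\dots,t^d)$, a nonzero affine function has at most $d$ zeros. Thus $S$ is in general position, and a convex neuron strictly separates at most $d$ of the $m-1$ consecutive pairs. By Lem. 1(2), there are at least $(m-1)/d$ convex neurons. ∎

We record one more consequence. A point can be removed by Lem. 4(2), using a hyperplane that avoids the other points, and added by Lem. 4(4). Hence there is a constant $C_d$ such that all finite sets $S,S'\subset\mathbb R^d$ satisfy
$$|N(S)-N(S')|\le C_d\,|S\triangle S'|.\tag{1}$$

## B Random Samples

This section proves part 3 of Thm. 2. Fix $d\ge2$ and $0<\delta<1/5$. We write $[a]=\{1,\dots,a\}$, and split points as $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ when convenient.

### B.1 An Open Set of Cheap Configurations

**Lemma 6.** *There are $K\ge1/\delta$, closed cubes $B_1,\dots,B_K$ of positive volume, and a constant $C_0$, such that:*

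1. *The projections of the cubes to the $y$-space are pairwise disjoint.*
2. *Every set consisting of one point from each cube is realized by a network of width at most $(1+\delta)K$ whose hyperplanes lie in $\{|z|\le C_0(1+\|y\|)\}$.*

*Proof.* The configuration is a perturbation of the grid $[a]^d$, and $K=a^d$. Each grid hyperplane will be bent into a convex surface with at most $d$ points on each facet.

*A convex function.* Let $\Delta=\{0,e_1,\dots,e_{d-1}\}\subset\mathbb Z^{d-1}$. We use the classical tiling of $\mathbb Z^{d-1}$ by the translates $\lambda+\Delta$ with $\sum_ii\lambda_i\equiv0\pmod d$. It is a tiling because the points of $\Delta$ represent each residue once. Let $\lambda^1+\Delta,\dots,\lambda^L+\Delta$ be the tiles that meet $[a]^{d-1}$. They lie in $\{0,\dots,a+1\}^{d-1}$, so $L\le(a+2)^{d-1}/d$.

On integer points, $q(y)=\sum_iy_i^2+(1-\sum_iy_i)^2$ is at least $1$, with equality exactly on $\Delta$. The functions $\gamma_j(y)=q(y)-q(y-\lambda^j)$ are affine. At each $y\in[a]^{d-1}$, their maximum is therefore attained only by the index of the tile containing $y$.

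*The network.* Let $x_{-i}$ denote $x$ without its $i$-th coordinate. Given affine functions $\alpha_{isj}$ on $\mathbb R^{d-1}$, define
$$v(x)=\sum_{i=1}^d\Big[(L-\tfrac12)x_i+L\sum_{s=1}^{a-1}\phi(x_i-s-\tfrac12)-\sum_{s=1}^a\sum_{j=1}^L\phi\big(x_i-s-\alpha_{isj}(x_{-i})\big)\Big].$$
Assume that all coefficients of the $\alpha_{isj}$ are at most $\epsilon$ in absolute value, where $\epsilon$ is small in terms of $a$ and $d$. Put $F_{is}=\max_j\alpha_{isj}$ and $Q_0=(0,a+1)^d$.

Move parallel to the $i$-th axis inside $Q_0$, and let $s\in[a]$ be nearest to $x_i$. Away from its breakpoints, the $i$-th bracket has slope
$$L-\tfrac12-\#\{j:x_i>s+\alpha_{isj}(x_{-i})\}.$$
This is at least $\frac12$ before $s+F_{is}(x_{-i})$, and equals $-\frac12$ after it. The other brackets have slope $O(\epsilon)$. So every local maximum in $Q_0$ satisfies, for some $\mathbf s\in[a]^d$,
$$x_i=s_i+F_{is_i}(x_{-i})\qquad(i=1,\dots,d).\tag{2}$$
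The right side is a contraction. Thus (2) has exactly one solution for each $\mathbf s$, and it is within $O(\epsilon)$ of $\mathbf s$.

Suppose that, at this solution, each maximum $F_{is_i}$ is attained by a single index $j_i$. Near the solution, $v$ equals
$$-\tfrac12\sum_i\big|x_i-s_i-\alpha_{is_ij_i}(x_{-i})\big|$$
plus an affine function with gradient $O(\epsilon)$. The solution is then a strict local maximum.

*Moving the points.* First take $\alpha_{isj}=\epsilon'\gamma_j$ with $\epsilon'>0$ small, and let $x^{\mathbf s}$ solve (2). At $x^{\mathbf s}$, the unique maximizing index in direction $i$ is that of the tile containing $\mathbf s_{-i}$. Hence $\alpha_{isj}$ is the maximizer only for the at most $d$ points with $s_i=s$ and $\mathbf s_{-i}\in\lambda^j+\Delta$. Their projections $x^{\mathbf s}_{-i}$ are affinely independent, since $\Delta$ is.

Now move the points $x^{\mathbf s}$ to arbitrary sufficiently close points $\xi^{\mathbf s}$. By affine independence, a small change of each $\alpha_{isj}$ restores the equations $\xi^{\mathbf s}_i=s+\alpha_{isj}(\xi^{\mathbf s}_{-i})$ at its points. The maximizing indices remain the same and remain unique. Thus the local maxima in $Q_0$ are exactly the $\xi^{\mathbf s}$, and they are strict.

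Add the $2d$ neurons of Lem. 4(1) for $Q_0$. The width is at most
$$daL+d(a-1)+2+2d\le a(a+2)^{d-1}+da+d+2,$$
which is at most $(1+\delta)a^d$ for large $a$, because $d\ge2$.

Finally, rotate the construction so that the $x^{\mathbf s}$ have distinct $y$-coordinates and no hyperplane of their network is parallel to the $z$-axis. Small movements of the points change the equations of these hyperplanes only slightly. Both claims follow for sufficiently small cubes around the $x^{\mathbf s}$. ∎

### B.2 Packing the Sample into Thin Slabs

We use the following form of the Frankl–Rödl–Pippenger theorem.

**Theorem (Kahn, 1996).** *For every $K\ge2$ and $\delta>0$ there is $\gamma>0$ with the following property. Let $t$ assign nonnegative weights to the edges of a finite $K$-uniform hypergraph. Suppose that the edges through any vertex have total weight at most $1$, and those through any two distinct vertices have total weight at most $\gamma$. Then there are at least $(1-\delta)\sum_et(e)$ pairwise disjoint edges.*

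This also follows from the multi-hypergraph version of Theorem 2.4 in Kang et al. (2021), by taking $\lfloor Dt(e)\rfloor$ copies of each edge for large $D$ and selecting the largest color class.

Let $f$ be a continuous density with compact support in an open cube $Q$, and let $S=\{X_1,\dots,X_m\}$ be sampled from $f$. Take $K$ and the cubes $B_k$ from Lem. 6. Call a $K$-element set $T\subset S$ *good* if it is realized by a network of width at most $(1+\delta)K$ that satisfies the hypothesis of Lem. 4(3) with respect to $S\setminus T$.

**Lemma 7.** *The expected number of points left uncovered by a largest family of disjoint good sets is at most $5\delta m+O(1)$.*

*Proof.* We construct weights on the good sets to which Kahn's theorem applies.

*Flat copies.* Choose $\beta>0$ so that $G=\{f\ge\beta\}$ has probability at least $1-\delta$. For $w\in G$ and $\theta\in[0,1]^{d-1}$, let
$$A(y,z)=w+\big(ry,\;r\langle\theta,y\rangle+\eta z\big).$$
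By uniform continuity, we can fix $r>0$ so small that, whenever $0<\eta\le r$,
$$f(x)\ge f(w)/(1+\delta)\qquad\text{for all such }A\text{, all }k\text{, and all }x\in AB_k.\tag{3}$$
Set $\eta=\kappa/m$, where the constant $\kappa>0$ is chosen below and $m$ is large. Constants denoted by $C$ do not depend on $m$ or $\kappa$. Constants in $O(\cdot)$ do not depend on $m$.

Give the maps $A$ the measure $d\mu=f(w)\mathbf 1_G(w)\,dw\,d\theta$, whose total mass lies in $[1-\delta,1]$. For $I\subseteq[K]$, define
$$\psi_I\big((x^k)_{k\in I}\big)=\int\prod_{k\in I}\frac{\mathbf 1[x^k\in AB_k]}{\operatorname{vol}(AB_k)\,f(x^k)}\,d\mu(A),\qquad \psi=\psi_{[K]},$$
where a factor is zero when its indicator is. Each factor has mean one under $f$. Thus $\psi_I$ is the conditional expectation of $\psi$ given the coordinates in $I$, and $\mathbb E\psi_I\in[1-\delta,1]$. We claim that
$$\psi_{\{k\}}\le1+\delta,\qquad\psi_I\le C\eta^{2-|I|}\quad(|I|\ge2).\tag{4}$$

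For fixed $\theta$ and $x$, the set of $w$ with $x\in AB_k$ has volume at most $\operatorname{vol}(AB_k)=r^{d-1}\eta\operatorname{vol}(B_k)$. Together with (3), this proves the first inequality.

For the second, the integrand is at most $C\eta^{-|I|}$. Take distinct $k,l\in I$, and write $x^k-x^l=(y',z')$. If the integrand is nonzero, then $\|y'\|\ge1/C$ by Lem. 6(1), and $|z'-\langle\theta,y'\rangle|\le C\eta$. This confines $\theta$ to a set of volume $C\eta$. For each $\theta$, the point $w$ is also confined to a set of volume $C\eta$. Since $f$ is bounded, (4) follows.

*Weights.* Let $n=\lfloor m/K\rfloor$, and fix disjoint sets $V_1,\dots,V_K\subset[m]$ of size $n$. For $e\in V_1\times\dots\times V_K$, let $X_e$ be the corresponding tuple of samples, and put $t(e)=n^{1-K}\psi(X_e)$. Then $\mathbb E\sum_et(e)\ge(1-\delta)n$. Write
$$t_i=\sum_{e\ni i}t(e),\qquad t_{ij}=\sum_{e\ni i,j}t(e).$$

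If $e$ and $e'$ agree exactly in the coordinates $I$, then $\mathbb E[t(e)t(e')]=n^{2-2K}\mathbb E\psi_I^2$. For $|I|\ge2$, (4) and $\mathbb E\psi_I\le1$ give $\mathbb E\psi_I^2=O(n^{|I|-2})$. Counting pairs of edges, for $i\in V_k$ and $j\in V_l$ with $k\ne l$, we obtain
$$\mathbb Et_i^2\le\sum_{I\ni k}n^{1-|I|}\mathbb E\psi_I^2=\mathbb E\psi_{\{k\}}^2+O(n^{-1}),$$
$$\mathbb Et_{ij}^2\le\sum_{I\ni k,l}n^{-|I|}\mathbb E\psi_I^2=O(n^{-2}).$$
Since $\mathbb E[t_i\mid X_i]=\psi_{\{k\}}(X_i)$, the first bound gives $\mathbb E\big(t_i-\psi_{\{k\}}(X_i)\big)^2=O(n^{-1})$.

Take $\gamma$ from Kahn's theorem. Call a vertex *heavy* if $t_i>1+2\delta$, and a pair *heavy* if $t_{ij}>\gamma$. By (4), a heavy vertex satisfies $t_i\le C\big(t_i-\psi_{\{k\}}(X_i)\big)^2$. A heavy pair satisfies $t_{ij}\le t_{ij}^2/\gamma$. Summing over the $O(n)$ vertices and $O(n^2)$ pairs, the edges that contain a heavy vertex or pair have expected total weight $O(1)$.

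*Empty slabs.* Fix $C_1>C_0(1+\operatorname{diam}(Q)/r)$. Let $z_A$ be the last coordinate of $A^{-1}$, divided by $C_1$. Suppose that $X_e\in AB_1\times\dots\times AB_K$. Composing a network from Lem. 6 with $A^{-1}$ realizes the points of $X_e$. On $Q$, the $y$-coordinate of $A^{-1}$ has norm at most $\operatorname{diam}(Q)/r$. Hence $|z_A|<1$ on the parts of this network's hyperplanes that lie in $Q$.

Define $t^\circ(e)\le t(e)$ by restricting the integral to those $A$ for which $\{|z_A|\le1\}$ contains no sample with index outside $e$. If $t^\circ(e)>0$, then $X_e$ forms a good set. The slab has vertical thickness $2C_1\eta$, and so has probability at most $C\eta$. The other samples are independent of $X_e$, so Fubini's theorem and a union bound give
$$\mathbb Et^\circ(e)\ge(1-Cm\eta)\,\mathbb Et(e)=(1-C\kappa)\,\mathbb Et(e).$$
Choose $\kappa$ so that $C\kappa\le\delta$.

*The matching.* Set $t^\circ$ to zero on the edges that contain a heavy vertex or pair, and divide it by $1+2\delta$. Kahn's theorem applies to the edges of positive weight. The expected number of disjoint good sets obtained is at least
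$$\frac{(1-\delta)^3}{1+2\delta}\,n-O(1)\ge(1-5\delta)n-O(1).$$
Each covers $K$ points, which proves the lemma. ∎

### B.3 Proof of Thm. 2, Part 3

Write $S_m=\{X_1,\dots,X_m\}$. The condition $N(S_m)\le n$ is semialgebraic in the samples, so $N(S_m)$ is measurable.

First suppose that the density is continuous and compactly supported. Starting from the empty set, add the good sets of Lem. 7 one at a time by Lem. 4(3). There are at most $m/K$ of them, and each costs at most $(1+\delta)K+10\le(1+11\delta)K$ neurons. Apply Lem. 4(1), and add the uncovered points by (1). This gives
$$\mathbb EN(S_m)\le(1+11\delta+5C_d\delta)\,m+O(1).$$

An arbitrary density is within total variation distance $\delta$ of a continuous, compactly supported one. Couple the two samples so that each pair of corresponding points differs with probability at most $\delta$. By (1), the expected widths differ by at most $2C_d\delta m$. Since $\delta$ is arbitrary, every density satisfies
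$$\limsup_{m\to\infty}\mathbb EN(S_m)/m\le1.$$

By (1), replacing one sample changes $N(S_m)$ by at most $2C_d$. The bounded differences inequality (McDiarmid, 1989) gives, for every $\epsilon>0$,
$$\mathbb P\big[N(S_m)\ge\mathbb EN(S_m)+\epsilon m\big]\le\exp\big(-\epsilon^2m/(2C_d^2)\big).$$
The Borel–Cantelli lemma yields $\limsup N(S_m)/m\le1$ almost surely. Finally, the samples are almost surely in general position, so part 1 gives $N(S_m)\ge m$ for all $m>d$. ∎
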